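# A Necessary and Sufficient Condition for Consistency in Bayesian Goodness of Fit Testing

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine when the Bayes factor of a parametric family against a nonparametric alternative is consistent under the null hypothesis. The condition is necessary and sufficient, and the prior on the alternative is arbitrary. We also obtain the exact order of the Bayes factor in the polynomial regime and a sharp series test for almost sure consistency. The condition is made explicit for embedded priors and for mixtures of triangular densities.

Running headline: Consistency of Bayes Factors

Key words: Bayes factor, Bayesian nonparametrics, goodness of fit, marginal likelihood

## 1. Introduction

Suppose that $Y_1,Y_2,\ldots$ are independent observations from a density $p_*$, and that we wish to know whether a family $\mathcal F_0=\{p_\theta:\theta\in\Theta\subset\mathbb R^d\}$ describes them. Given a larger class $\mathcal F_1$, the hypotheses are

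$$H_0:p_*\in\mathcal F_0\qquad\text{against}\qquad H_1:p_*\in\mathcal F_1\setminus\mathcal F_0 .$$

With priors $\pi_0$ and $\pi_1$ on the two hypotheses, the evidence for $H_0$ is the Bayes factor

$$B_n=\frac{\int\prod_{i=1}^np(Y_i)\,\pi_0(dp)}{\int\prod_{i=1}^np(Y_i)\,\pi_1(dp)} .$$

It is consistent if it tends in probability to infinity under $H_0$ and to zero under $H_1$.

Under $H_1$, the argument of Schwartz (1965) gives exponential convergence when $\mathcal F_0$ is compact in $L_1$ and $p_*$ is in the Kullback–Leibler support of $\pi_1$. The difficulty lies under $H_0$, where both priors can approximate $p_*$. Point null hypotheses were treated by Verdinelli & Wasserman (1998) and Dass & Lee (2004). For a parametric null, Ghosal *et al.* (2008) gave sufficient conditions. These were weakened by McVinish, Rousseau & Mengersen (2009), hereafter MRM, whose theorem 1 obtains $B_n\to\infty$ in probability from three assumptions.

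- *A1.* The posterior under $\pi_1$ contracts at $p_*$ at some rate $\epsilon_n$.
- *A2.* The prior $\pi_0$ gives mass at least $cn^{-d/2}$ to Kullback–Leibler neighbourhoods of size $1/n$.
- *A3.* The prior $\pi_1$ gives mass $o(n^{-d/2})$ to balls of radius $C\epsilon_n$ centred in $\mathcal F_0$.

Rousseau (2008) gave a necessary condition. MRM asked for conditions that are both necessary and sufficient, and suggested that their own come close.

Chib & Kuffner (2016) review the subject. Among later results, Chatterjee *et al.* (2020) find the limit of $n^{-1}\log B_n$, which does not decide the present case. Kleijn (2021) characterizes consistency for prior-almost every parameter through tests, and gives sufficient conditions at fixed parameters. Hairault *et al.* (2022) treat finite mixtures against Dirichlet process mixtures. The characterization closest in spirit to ours is that of Barron (1988), which describes exponentially small posterior probabilities by tests and prior masses. The question of MRM requires the marginal likelihood to within a constant factor.

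Our purpose is to answer that question. In section 2 we attach to each prior a deterministic sequence, its hidden mass, and show that $B_n\to\infty$ exactly when the hidden mass of $\pi_1$ is negligible beside that of $\pi_0$. No contraction, entropy, support or boundedness assumption is placed on $\pi_1$. In section 3 we evaluate the criterion for several classes of priors. In section 4 we show that our test for almost sure convergence is sharp, that *A1* and *A3* can be very far from necessary, and that no condition on the masses of Hellinger or Kullback–Leibler balls about $p_*$ can characterize consistency. Section 5 is a discussion, and the remaining proofs are in the Appendix.

The following notation is used. The sample space is arbitrary, densities are taken with respect to a $\sigma$-finite measure, and $(p,y)\mapsto p(y)$ is measurable. We write $P$ for the distribution with density $p$ and, on the line, for its distribution function. Expectations under sampling from $p$ and $p_*$ are $E_p$ and $E_*$. We put $h(p,q)=\|p^{1/2}-q^{1/2}\|_2$ and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For a prior $\pi$ and a measurable set $S$, let

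$$Z_n(S)=\int_S\prod_{i=1}^n\frac{p(Y_i)}{p_*(Y_i)}\,\pi(dp),\qquad Z_n=Z_n(\mathcal F_1),\qquad P_S^n=\frac1{\pi(S)}\int_SP^n\,\pi(dp).$$

Under $P_*$, the sequence $Z_n$ is a nonnegative supermartingale. For every nonnegative function $V$ of $Y_1,\ldots,Y_n$,

$$E_*\{Z_n(S)V\}\le\int_SE_pV\,\pi(dp).\tag{1}$$

Subscripts 0 and 1 indicate the prior, so that $B_n=Z_{0,n}/Z_{1,n}$. We write $X_n\asymp_Pb_n$ when $X_n/b_n$ and $b_n/X_n$ are both bounded in $P_*$ probability. The positive constants $c,C$ may change from line to line.

## 2. Consistency of Bayes factors

The *hidden mass* of a prior $\pi$ at $p_*$ is

$$U(n)=\sup\left\{\pi(S):\ \pi(S)>0,\ \|P_S^n-P_*^n\|\le 1/4\right\},$$

with $\sup\emptyset=0$. It is the largest portion of the prior that $n$ observations cannot reliably distinguish from $p_*$. It is non-increasing in $n$, and we set $U(1/2)=1$. The definition involves neither the posterior nor small error probabilities, so a single test of fixed size is enough to bound it.

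Call a sequence $b(n)$ *doubling* if it is positive and non-increasing and $b(n)\le Cb(2n)$ for all $n$. Our two assumptions concern only the null model.

**Assumption B1:** The sequence $U_0(n)$ is doubling.

For a point null $U_0\equiv1$, and for a regular family $U_0(n)\asymp n^{-d/2}$ (section 3.1). By theorem 2 below, *B1* holds whenever $Z_{0,n}\asymp_Pn^{-\lambda}(\log n)^m$ with $\lambda>0$, so singular families are allowed.

The second assumption is used only for almost sure convergence.

**Assumption B2:** $d\ge1$ and $\liminf_nn^{d/2}Z_{0,n}>0$ almost surely.

To see that this is mild, let $p_*=p_{\theta_*}$ with $\theta_*$ interior. Suppose that near $\theta_*$ the prior density is bounded below and $\log p_\theta(y)$ is twice continuously differentiable, with Hessian bounded in norm by a $P_*$-integrable $M(y)$. Apply Jensen's inequality to the uniform distribution on the ball $|\theta-\theta_*|\le n^{-1/2}$. The linear term of the log-likelihood averages to zero, leaving $Z_{0,n}\ge cn^{-d/2}\exp\{-\sum_iM(Y_i)/(2n)\}$. This gives *B2*.

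Put $\psi(x)=x\{\log(e+1/x)\}^{d/2}$ and $\psi(0)=0$.

**Theorem 1.** *Let the observations be independent with density $p_*$, and let $\pi_1$ be any prior.*

*(a) Under B1, $B_n\to\infty$ in probability if and only if*
$$U_1(n)/U_0(n)\to0.\tag{2}$$

*(b) Under B1, if $U_1$ is also doubling, then $B_n\asymp_PU_0(n)/U_1(n)$.*

*(c) Under B2, $B_n\to\infty$ almost surely if*
$$\sum_{j\ge0}\psi\left\{2^{jd/2}U_1(2^j)\right\}<\infty.\tag{3}$$

Parts (a) and (b) rest on two finite-sample inequalities with universal constants.

**Theorem 2.** *For every prior and all integers $n,N\ge1$,*
$$P_*^n\{Z_n<U(Nn)/4\}\le128/N,\tag{4}$$
$$E_*Z_n^{1/2}\le15\sum_{j\ge0:\,2^j\le n}\exp(-2^{-j-8}n)\,U(2^{j-1})^{1/2}.\tag{5}$$
*Consequently, for every doubling sequence $b$:*

*(i) $Z_n=o_P\{b(n)\}$ if and only if $U(n)=o\{b(n)\}$, and likewise with $O$ in place of $o$;*

*(ii) if $U(n)\ge cb(n)$, then $b(n)/Z_n=O_P(1)$;*

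*(iii) $Z_n\asymp_Pb(n)$ if and only if $U(n)\asymp b(n)$.*

Theorem 2 is proved in Appendix (ii). The repetition of a test over blocks is classical (Le Cam, 1973), and summing square roots of marginal likelihoods over a partition follows Walker (2004). The proof of (c) uses a test of power one in the sense of Robbins (1970).

*Proof of theorem 1.* By *B1* and theorem 2(iii), $Z_{0,n}\asymp_PU_0(n)$. Hence $B_n\to\infty$ in probability if and only if $Z_{1,n}=o_P\{U_0(n)\}$. By theorem 2(i) this is (2). Part (b) follows by applying theorem 2(iii) to both priors.

For (c), put $a=d/2$. We first construct a stopping time $\tau$ with

$$P_*^\infty(\tau<\infty)\le1/2,\qquad\int E_p\tau^a\,\pi_1(dp)<\infty.\tag{6}$$

Apply lemma 2 of Appendix (i) to $\pi_1$, and discard the sets $D_{j,l}$ of mass zero. Since (3) implies $U_1(n)\to0$, the remaining sets have total mass one. Put
$$\eta_{j,l}=(6/7)^l\,2^{ja}\,U_1(2^{j-1}),$$
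so that $2^{ja}\pi_1(D_{j,l})\le\eta_{j,l}$. We have $\psi(xy)\le2^a\psi(x)\psi(y)$, because
$$\log\{e+1/(xy)\}\le\log(e+1/x)+\log(e+1/y)\le2\log(e+1/x)\log(e+1/y).$$
Thus (3) gives $\sum_{j,l}\psi(\eta_{j,l})<\infty$, and in particular $s=\sum_{j,l}\eta_{j,l}<\infty$.

Let $V_{j,l,N}$ be the product of the function $v_{j,l}$ of lemma 2 over the first $N$ blocks of $2^j$ observations. Define
$$\tau_{j,l}=2^j\inf\{N\ge1:V_{j,l,N}\ge2s/\eta_{j,l}\},\qquad\tau=\inf_{j,l}\tau_{j,l}.$$
Under $P_*$ the product is a nonnegative supermartingale starting at one. The maximal inequality gives $P_*^\infty(\tau_{j,l}<\infty)\le\eta_{j,l}/(2s)$, which proves the first part of (6).

For $p\in D_{j,l}$, Markov's inequality applied to $1/V_{j,l,N}$ gives
$$P^\infty(\tau_{j,l}>2^jN)\le\min\{1,(2s/\eta_{j,l})e^{-N/128}\}.$$
Hence $E_p\tau^a\le C2^{ja}\{\log(e+1/\eta_{j,l})\}^a$, where $C$ depends only on $a$ and $s$. The integral in (6) is therefore at most $C\sum\psi(\eta_{j,l})<\infty$.

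Now $X_n=Z_{1,n}1\{\tau>n\}$ is a nonnegative supermartingale under $P_*$. By the maximal inequality and (1), for every $\epsilon>0$,
$$\sum_jP_*^\infty\Big(\sup_{n\ge2^j}X_n>\epsilon2^{-ja}\Big)\le\epsilon^{-1}\int\sum_j2^{ja}P^\infty(\tau>2^j)\,\pi_1(dp).$$
The right side is finite by (6). By the Borel–Cantelli lemma, $n^aX_n\to0$ almost surely. Thus the event $\{n^aZ_{1,n}\to0\}$ has probability at least $1/2$. It is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law. Assumption *B2* completes the proof. ∎

*Remark 1.* By theorem 2, sufficiency in (a) needs only a doubling $b$ with $U_0\ge cb$ and $U_1=o(b)$. This contains the result of MRM under $H_0$, with $b(n)=n^{-d/2}$. Indeed, *A2* and (7) below give $U_0\ge cb$, since $h^2$ is at most the Kullback–Leibler divergence. Assumptions *A1* and *A3* give $Z_{1,n}=o_P\{b(n)\}$ by Markov's inequality, and hence $U_1=o(b)$.

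*Remark 2.* Suppose that $\mathcal F_0$ is compact in $L_1$ and that *B1* holds at each of its points. Combining (a) with the known result under $H_1$, the Bayes factor is consistent throughout $\mathcal F_0$ and the Kullback–Leibler support of $\pi_1$ if and only if (2) holds at every $p_\theta$.

## 3. Bayes factors with particular priors

### 3.1. Bounds on the hidden mass

Let $\mathcal V$ be a countable class of bounded functions and put $\|P-Q\|_{\mathcal V}=\sup_{f\in\mathcal V}|\int f\,d(P-Q)|$. Suppose that the empirical distribution $\mathbb P_n$ satisfies $E_p\|\mathbb P_n-P\|_{\mathcal V}\le C_{\mathcal V}n^{-1/2}$ for all $p$ and $n$. This holds for every finite class. It also holds for the Kolmogorov distance $\|\cdot\|_K$ on the line (Dvoretzky *et al.*, 1956).

**Proposition 1.** *For every prior,*
$$\pi\left\{h(p,p_*)\le\tfrac14n^{-1/2}\right\}\le U(n)\le2\pi\left\{\|P-P_*\|_{\mathcal V}\le16C_{\mathcal V}n^{-1/2}\right\}.\tag{7}$$

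*Proof.* The lower bound follows from $\|P^n-P_*^n\|\le n^{1/2}h(p,p_*)$ and convexity. The event $\|\mathbb P_n-P_*\|_{\mathcal V}>8C_{\mathcal V}n^{-1/2}$ has probability at most $1/8$ under $p_*$, and at least $7/8$ under every $p$ outside the set on the right of (7). Now apply lemma 1 of Appendix (i). ∎

In particular, $U_0(n)\asymp n^{-d/2}$ if $\pi_0(|\theta-\theta_*|\le r)\asymp r^d$ as $r\to0$ and
$$h(p_\theta,p_*)\le C|\theta-\theta_*|,\qquad\|P_\theta-P_*\|_{\mathcal V}\ge c\min(|\theta-\theta_*|,1).$$
For such a null model, the single condition $\pi_1(\|P-P_*\|_{\mathcal V}\le r)=o(r^d)$ suffices for $B_n\to\infty$.

*Remark 3.* Let $f=(f_1,\ldots,f_J)$ be bounded, with nonsingular covariance under $P_*$. Suppose that under $\pi_1$ we have $p\propto q\exp(z\cdot f)$, where $q$ is any random density and $z$ has a uniformly bounded conditional density given $q$. Logistic Gaussian and infinite exponential family priors are the standard examples.

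Take $\mathcal V=\{f_i,f_if_j\}$, fix $q$, and consider the set of $z$ with $\|P-P_*\|_{\mathcal V}\le r$. For small $r$, the map $z\mapsto E_pf$ has Jacobian $\det\operatorname{cov}_p(f)\ge c$ on this set. If the set is nonempty, the map is the gradient of a strictly convex function and so is injective. The set is mapped into a cube of side $2r$, and therefore has volume at most $Cr^J$. Hence $U_1(n)=O(n^{-J/2})$, and $J>d$ suffices for consistency.

### 3.2. Embedded priors

A common construction (Verdinelli & Wasserman, 1998; Rousseau, 2008) takes $\pi_1$ to be the law of
$$p_{\theta,g}(y)=p_\theta(y)\,g\{P_\theta(y)\},\qquad(\theta,g)\sim\nu\otimes\Pi,$$
where $g$ is a density on $[0,1]$ with distribution function $G$. Rousseau (2008) gave a framework in which such priors satisfy *A1* and *A3*. We can now allow every $\Pi$. Put $H_\theta=P_*\circ P_\theta^{-1}$ and $\mathcal O=\{H_\theta:\theta\in\Theta\}$. Thus $\mathcal O$ consists of those $G$ which reproduce $p_*$ exactly for some $\theta$.

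**Theorem 3.** *Let $\Theta$ be compact and convex with nonempty interior. Assume that $p_\theta(y)$ is positive and Lipschitz on $\Theta\times[0,1]$, that $\|P_\theta-P_{\theta'}\|_K\ge c|\theta-\theta'|$, and that $\pi_0$ and $\nu$ have densities bounded away from zero and infinity. For every $\Pi$ and every $p_*\in\mathcal F_0$, we have $B_n\to\infty$ in probability if and only if $\Pi(G\in\mathcal O)=0$.*

*Proof.* Section 3.1 gives $U_0(n)\asymp n^{-d/2}$. The derivative of $H_\theta$ is bounded away from zero and infinity, uniformly in $\theta$. At $v=P_{\theta'}(y)$ we have $H_{\theta'}(v)=H_\theta\{P_\theta(y)\}$, so $|H_\theta(v)-H_{\theta'}(v)|\asymp|P_{\theta'}(y)-P_\theta(y)|$. Therefore
$$\|H_\theta-H_{\theta'}\|_\infty\asymp|\theta-\theta'|,$$
and $\mathcal O$ is compact in the supremum norm.

Also $\|P_{\theta,g}-P_*\|_K=\|G-H_\theta\|_\infty$. For each $G$, the set of $\theta$ for which this is at most $r$ has diameter at most $Cr$. It is empty unless $G$ is within $r$ of $\mathcal O$. Hence
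$$\pi_1(\|P-P_*\|_K\le r)\le Cr^d\,\Pi\{\operatorname{dist}(G,\mathcal O)\le r\}.$$
If $\Pi(G\in\mathcal O)=0$ this is $o(r^d)$, and (7) gives (2).

Conversely, if $G=H_{\theta_1}$, then $g=(p_*/p_{\theta_1})\circ P_{\theta_1}^{-1}$ almost everywhere. This function is bounded and Lipschitz, uniformly in $\theta_1$. Since $p_{\theta_1,g}=p_*$, we get $h(p_{\theta,g},p_*)\le C|\theta-\theta_1|$. By (7), $U_1(n)\ge c\,\Pi(G\in\mathcal O)\,n^{-d/2}$, so (2) fails when $\Pi(G\in\mathcal O)>0$. ∎

The set $\mathcal O$ is a Lipschitz image of $\Theta$. The condition therefore holds as soon as the values of $G$ at some $d+1$ points have a joint Lebesgue density.

*Remark 4.* The same volume argument handles the usual improper prior for testing univariate normality. Let the alternative be $\sigma^{-1}g\{(y-\xi)/\sigma\}$ with $g\sim\Pi$, and use $d\xi\,d\sigma/\sigma$ under both hypotheses. Priors of this form were proposed by Berger & Guglielmi (2001) and by Tokdar & Martin (2021), who examined consistency under the null by simulation. *If $\Pi$ gives the normal densities mass zero, then $B_n\to\infty$ in probability at every normal $p_*$.*

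To prove this, let $F$ be any distribution function. If $F\{(\cdot-\xi)/\sigma\}$ is within a small Kolmogorov distance $r$ of $P_*$, its two quartiles are within $Cr$ of those of $P_*$. This confines $\log\sigma$, and then $\xi$ given $\sigma$, to intervals of length $Cr$. Such $(\xi,\sigma)$ thus have measure at most $Cr^2$, uniformly in $F$.

Take $r=Mn^{-1/2}$ and $\Omega=\{\|\mathbb P_n-P_*\|_K\le r\}$. Apply the last bound to the empirical distribution of a sample from $g$. By (1) and Fubini's theorem,
$$E_*(Z_{1,n}1_\Omega)\le Cr^2\int G^n\Big\{\inf_\theta\|\mathbb P_n-P_\theta\|_K\le r\Big\}\,\Pi(dg).$$
A continuous non-normal $G$ is at positive Kolmogorov distance from the normal family. The integral therefore tends to zero by the Glivenko–Cantelli theorem and dominated convergence. Since $P_*^n(\Omega^c)\le C/M$, we obtain $Z_{1,n}=o_P(1/n)$. Finally, restrict the null prior to a compact neighbourhood of the true parameter. Then (7) and theorem 2(ii) give $1/Z_{0,n}=O_P(n)$.

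### 3.3. Mixtures of triangular distributions

A type I mixture of order $k$ (Perron & Mengersen, 2001) is a density $\sum_{i=0}^kw_i\Delta_i$ on $[0,1]$. Here $\Delta_i$ is the triangular density with mode $i/k$ and support $[(i-1)/k,(i+1)/k]\cap[0,1]$. MRM proved consistency for null densities with a bounded third derivative and nonzero curvature on an interval. The next result needs no smoothness.

**Theorem 4.** *Suppose that the prior on $k$ charges every positive integer and has finite moments of all orders. Suppose that, given $k$, the weights are Dirichlet with parameters in a fixed interval $[\alpha_0,\alpha_1]\subset(0,\infty)$. Let $p_*$ be bounded away from zero and let $U_0(n)\asymp n^{-d/2}$, where $d\ge0$. Let $k_*$ be the least order of a type I mixture equal to $p_*$, with $k_*=\infty$ if there is none.*

*Then $B_n\to\infty$ in probability if and only if $k_*>d$. If $k_*<\infty$, then $B_n\asymp_Pn^{(k_*-d)/2}$. If $k_*=\infty$, then $n^{-H}B_n\to\infty$ in probability for every $H$.*

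*Proof.* Let $0<i<k$, and let $x,x'$ be the masses that the mixture gives to the left and right halves of $[i/k,(i+1)/k]$. Linearity of the density gives $w_i=3x-x'$. Hence $\|P-P_*\|_K\le r$ confines $w_i$ to a fixed interval of length $16r$.

We may assume $\alpha_0\le1$. Fix an integer $J\ge1$. For $k\ge J+1/\alpha_0$, the parameters other than those of $w_1,\ldots,w_J$ sum to at least one. The density of $(w_1,\ldots,w_J)$ is then at most $C_Jk^{J\alpha_1}\prod_{i\le J}w_i^{\alpha_0-1}$. So the Kolmogorov ball has conditional mass at most $C_Jk^{J\alpha_1}r^{J\alpha_0}$, and these orders contribute $O(r^{J\alpha_0})$ in total.

Consider next any fixed $k$. If $p_*$ is not a mixture of order $k$, then by compactness the ball misses that model for small $r$. Otherwise $k\ge k_*$, and the weights of $p_*$ are interior to the simplex. By equivalence of norms in finite dimension, the Kolmogorov and Hellinger balls then both have conditional mass of order $r^k$.

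Since $J$ is arbitrary, (7) gives $U_1(n)\asymp n^{-k_*/2}$ if $k_*<\infty$, and $U_1(n)=O(n^{-H})$ for every $H$ otherwise. Apply theorem 2. ∎

For the uniform point null this gives $B_n\asymp_Pn^{1/2}$. For these priors, there is thus no logarithmic factor of the kind left open by theorems 4 and 5 of MRM.

## 4. Sharpness of the conditions

Let $R_j(y)=\pm1$ according to the $j$th binary digit of $y\in[0,1]$. In this section $d\ge1$, $p_*\equiv1$ and
$$p_\theta=\prod_{j=1}^d(1+\theta_jR_j),\qquad\pi_0\text{ uniform on }[-1/2,1/2]^d .$$
Assumption *B2* holds, and section 3.1 with $\mathcal V=\{R_1,\ldots,R_d\}$ gives $U_0(n)\asymp n^{-d/2}$.

A *random sign prior* draws a level $l\ge1$ with probability $\omega_l$ and sets $p=1+\rho_l\zeta R_{d+l}$, where $0<\rho_l<1$. The function $\zeta$ takes independent uniform signs on $k_l$ equal intervals, with $k_l\in\{1,2^l\}$. Put $m_l=k_l^{1/2}\rho_l^{-2}$. If $\inf_lm_{l+1}/m_l>1$, then Appendix (iii) shows that

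$$\sum_{l:\,m_l\ge2n}\omega_l\le U(n)\le2\sum_{l:\,m_l>cn}\omega_l.\tag{8}$$

**Theorem 5.** *(a) Let $x_j>0$ decrease to zero, with $x_j\le Cx_{j+1}$ and $\sum_j\psi(x_j)=\infty$. There is a prior with $2^{jd/2}U_1(2^j)\asymp x_j$ for which $B_n\to\infty$ in probability but $\liminf_nB_n=0$ almost surely.*

*(b) There are two priors which give the same mass to every Hellinger, $L_1$ and Kullback–Leibler ball about $p_*$, such that $B_n\to\infty$ in probability for one and $B_n\to0$ in probability for the other.*

*(c) For every $H\ge2$ there is a prior whose posterior is Hellinger consistent at $p_*$ and for which $B_n\asymp_Pn^H$, although every rate $\epsilon_n$ satisfying A1 has $\pi_1\{h(p,p_*)\le\epsilon_n\}\ge cn^{-1/H}$ for large $n$. In particular, no rate satisfies both A1 and A3.*

*Proof.* (a) Take $k_l=1$, $\rho_l=2^{-l/2}$ and $\omega_l\propto2^{-ld/2}x_l$. The order of $U_1$ follows from (8), and convergence in probability from theorem 1(a).

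Fix $M>0$. Let $q_l=1+\rho_lR_{d+l}$ and $L_{l,n}=\prod_{i\le n}q_l(Y_i)$, so that $Z_{1,n}\ge\omega_lL_{l,n}/2$. For large $l$ define
$$n_l=\lfloor2^{l-1}\log(1/x_l)\rfloor,\qquad z_l=M/\psi(x_l),\qquad\tau_l=\inf\{n\ge n_l:L_{l,n}\ge z_l\}.$$
Under $q_l$, the time $\tau_l$ is finite by the law of large numbers. Moreover,
$$E_{q_l}L_{l,n_l}=(1+2^{-l})^{n_l}\le x_l^{-1/2}=o(z_l).$$
So for large $l$ we have $L_{l,n_l}<z_l$ with probability at least $1/2$ under $q_l$. On that event $L_{l,\tau_l}\le2z_l$, because $q_l\le2$. A change of measure gives
$$P_*^\infty(\tau_l<\infty)=E_{q_l}(1/L_{l,\tau_l})\ge\psi(x_l)/(4M).$$

These events depend on different binary digits, so they are independent under $P_*$. Hence infinitely many occur almost surely. At $n=\tau_l$,
$$n^{d/2}Z_{1,n}\ge n_l^{d/2}\omega_lz_l/2\ge cM,$$
where $c$ does not depend on $M$. Thus $\limsup_n n^{d/2}Z_{1,n}=\infty$ almost surely.

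Choose times $N_i\to\infty$, measurable with respect to the sequence $(Z_{1,n})$, at which $N_i^{d/2}Z_{1,N_i}\ge i$. The sequence $(Z_{0,n})$ uses only the first $d$ digits, so it is independent of these times. Therefore $N_i^{d/2}Z_{0,N_i}=O_P(1)$. It follows that $B_{N_i}\to0$ in probability, and hence almost surely along a subsequence.

(b) Take $\rho_l=2^{-l}$ and $\omega_l\propto2^{-9dl/8}$, first with $k_l=1$ and then with $k_l=2^l$. Each of the divergences between $p$ and $p_*$ depends only on $\rho_l$, so the ball masses agree. By (8), the hidden masses have orders $n^{-9d/16}$ and $n^{-9d/20}$. By theorem 1(b), the Bayes factors have orders $n^{d/16}$ and $n^{-d/20}$.

(c) Put $\gamma=H+d/2$. Choose $s>0$ so small that $\beta=2s/(1+4s)$ satisfies $\beta(2\gamma+2)\le1/H$. Let $\pi_1=(\pi'+\pi'')/2$, where
$$\pi':\ k_l=2^l,\ \rho_l=2^{-sl},\ \omega_l\propto m_l^{-\gamma};\qquad\pi'':\ k_l=1,\ \rho_l=2^{-l},\ \omega_l\propto m_l^{-\gamma-1}.$$
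By (8) and theorem 2, $Z_n'\asymp_Pn^{-\gamma}$ and $Z_n''\asymp_Pn^{-\gamma-1}$. Thus $B_n\asymp_Pn^H$. Only finitely many atoms lie outside a given ball about $p_*$, and their likelihood ratios decay exponentially. The posterior is therefore consistent.

Since $\rho_l/2\le h(p,p_*)\le\rho_l=\|p-p_*\|_1$, the ball $A_\epsilon$ of radius $\epsilon\le1$ in either distance satisfies
$$\pi'(A_\epsilon)\le C\epsilon^{\gamma/\beta},\qquad\pi''(A_\epsilon)\ge c\epsilon^{2\gamma+2}.$$
If *A1* holds, then $Z_n'(A_{\epsilon_n})\ge cn^{-\gamma}$ with probability at least $1/2$ for large $n$, because $Z_n''$ is negligible. By (1), $\pi'(A_{\epsilon_n})\ge cn^{-\gamma}$, and hence $\epsilon_n\ge cn^{-\beta}$. Consequently $\pi''(A_{\epsilon_n})\ge cn^{-1/H}$. ∎

## 5. Discussion

For a regular null family, the Bayes factor is consistent at $p_\theta$ exactly when the alternative prior has hidden mass $o(n^{-d/2})$ there. Assumption *A3* counts all the mass within the contraction radius, including mass that the data reject easily. Theorem 5(c) shows how large the resulting loss can be. Theorem 5(b) shows that an exact condition must take account of how the alternatives are placed relative to each other, as the hidden mass does.

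We have left the known result under $H_1$ unchanged. The series test (3) is best possible among conditions on the order of $U_1$, in the sense of theorem 5(a), but we do not claim that it is necessary for each individual prior. Because the sample space is arbitrary, theorem 1 covers regression with a random design. Fixed designs and dependent data would need a substitute for the repetition of tests over identically distributed blocks.

## Appendix

### (i) Two lemmas valid for every prior

**Lemma 1.** *If $P_*^n(A)\le1/8$, then $U(n)\le2\pi\{p:P^n(A)<3/4\}$.*

*Proof.* If $\|P_S^n-P_*^n\|\le1/4$, then $P_S^n(A)\le3/8$. By Markov's inequality, at most half the mass of $S$ has $P^n(A)\ge3/4$. ∎

**Lemma 2.** *There are disjoint measurable sets $D_{j,l}$, $j,l\ge0$, such that*
$$\pi(D_{j,l})\le(6/7)^lU(2^{j-1}),\qquad\pi(T_j)\le U(2^j),$$
*where $T_j=\mathcal F_1\setminus\bigcup_{i\le j}\bigcup_lD_{i,l}$. For each nonempty $D_{j,l}$ there is a positive function $v_{j,l}$ of $2^j$ observations with*
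$$E_*v_{j,l}\le e^{-1/128},\qquad E_p(1/v_{j,l})\le e^{-1/128}\quad(p\in D_{j,l}).$$

*Proof.* Put $T_{-1}=\mathcal F_1$. At stage $j$, let $m=2^j$ and start from $T=T_{j-1}$. If $\pi(T)>U(m)$, the definition of $U$ supplies an event $A$ with $P_T^m(A)-P_*^m(A)>1/4$. Let
$$D=\{p\in T:P^m(A)-P_*^m(A)\ge1/8\}.$$
The fraction $x=\pi(D)/\pi(T)$ satisfies $1/4<x+(1-x)/8$, so $x>1/7$.

Remove $D$ from $T$, and repeat while $\pi(T)>U(m)$. Call the removed sets $D_{j,0},D_{j,1},\ldots$, taking them to be empty once the process stops. After $l$ removals the remaining mass is at most $(6/7)^l\pi(T_{j-1})$. If the process never stops, the remainder has mass zero. Both mass bounds follow by induction on $j$.

For each pair $(D,A)$ put $v=\exp[\{1_A-P_*^m(A)-1/16\}/4]$. Hoeffding's lemma states that $Ee^{t(X-EX)}\le e^{t^2/8}$ for $X$ with values in $[0,1]$. With $t=\pm1/4$, it bounds both expectations by $\exp(-1/64+1/128)=e^{-1/128}$. ∎

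### (ii) Proof of theorem 2

*Inequality (4).* We may assume $U(Nn)>0$. Fix $0<x<U(Nn)/4$, and put
$$A=\Big\{Z_n\le x,\ \prod_ip_*(Y_i)>0\Big\},\qquad\eta=P_*^n(A).$$
Suppose that $N\eta\ge128$. Since $\int P^n(A)\,\pi(dp)=E_*(Z_n1_A)\le x\eta$, we have
$$\pi\{P^n(A)>\eta/2\}\le2x.$$

Let $X$ count how many of $N$ independent blocks of size $n$ fall in $A$. By Chebyshev's inequality, the event $\{X\le3N\eta/4\}$ has probability at most $16/(N\eta)\le1/8$ under $p_*$. It has probability at least $1-8/(N\eta)>3/4$ under every $p$ with $P^n(A)\le\eta/2$. Lemma 1 gives $U(Nn)\le4x$, a contradiction. Hence $\eta<128/N$, and letting $x\uparrow U(Nn)/4$ proves (4).

*Inequality (5).* Let $J=\lfloor\log_2n\rfloor$ and $j\le J$. Let $V$ be the product of $v_{j,l}$ over $N=\lfloor n2^{-j}\rfloor\ge n2^{-j-1}$ disjoint blocks. The Cauchy–Schwarz inequality, (1) and lemma 2 give
$$E_*Z_n(D_{j,l})^{1/2}\le(E_*V)^{1/2}\big[E_*\{Z_n(D_{j,l})/V\}\big]^{1/2}\le e^{-N/128}\pi(D_{j,l})^{1/2}.$$
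Since $n<2^{J+1}$, we also have
$$E_*Z_n(T_J)^{1/2}\le U(2^J)^{1/2}\le1.01\exp(-2^{-J-8}n)\,U(2^{J-1})^{1/2}.$$
Subadditivity of the square root and $\sum_l(6/7)^{l/2}<13.5$ now yield (5).

*Statements (i)–(iii).* Doubling gives $\kappa\ge0$ such that $b(m)\le C(n/m)^\kappa b(n)$ for $m\le n$. The term $j=J-i$ of (5), divided by $b(n)^{1/2}$, is therefore at most

$$C\exp(-2^{i-8})\,2^{i\kappa/2}\left\{U(2^{J-i-1})/b(2^{J-i})\right\}^{1/2}.\tag{9}$$

If $U=O(b)$, the ratio in braces is bounded, and the factors before it are summable in $i$. If $U=o(b)$, the ratio also tends to zero for each fixed $i$. By dominated convergence, $E_*\{Z_n/b(n)\}^{1/2}$ is bounded in the first case and tends to zero in the second. This proves one direction of (i).

For the other direction, (4) gives $Z_n\ge U(256n)/4$ with probability at least $1/2$. An $o_P$ or $O_P$ bound on $Z_n$ thus gives the same bound on $U(256n)$. Monotonicity and doubling transfer it to $U(n)$.

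If $U\ge cb$, then (4) gives $P_*^n\{Z_n<c'N^{-\kappa}b(n)\}\le128/N$ for every $N$. This proves (ii).

For (iii), it remains to show that $Z_n\asymp_Pb(n)$ implies $U\ge cb$. In this case $E_*Z_n^{1/2}\ge cb(n)^{1/2}$ for large $n$, and $U=O(b)$ by (i). By (9), there is a fixed $I$ such that the terms with $i>I$ contribute at most half of this lower bound. The other terms sum to at most $15(I+1)U(2^{J-I-1})^{1/2}$. Taking $n=2^J$ gives $U(2^{J-I-1})\ge c'b(2^J)$ for all large $J$. Monotonicity and doubling complete the proof. ∎

### (iii) Proof of (8)

These are the classical calculations for random signs; see Ingster & Suslina (2003) for their Gaussian form. For the mixture over level $l$, the chi-square divergence from $P_*^n$ satisfies
$$1+\chi^2=E\Big(1+\rho_l^2k_l^{-1}\sum_{i\le k_l}\zeta_i\zeta_i'\Big)^n\le\exp\{n^2/(2m_l^2)\},$$
where the $\zeta_i,\zeta_i'$ are independent uniform signs. If $m_l\ge2n$, the total variation distance is at most $(e^{1/8}-1)^{1/2}/2<1/4$. By convexity, the same holds for the union of these levels. This proves the lower bound.

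For the upper bound, let $I_1,\ldots,I_{k_l}$ be the intervals of level $l$, and put $\phi_i=k_l^{1/2}1_{I_i}R_{d+l}$. These functions are orthonormal and centred under $P_*$. For $n\ge2$, let $W_l$ be the average of $\sum_i\phi_i(Y_t)\phi_i(Y_{t'})$ over pairs $t<t'$.

Under $p_*$, the statistic $W_l/\rho_l^2$ has mean zero and variance at most $4m_l^2/n^2$. Under any $p$ of level $l$, the kernel has conditional mean $p-1$ and second moment at most $4k_l$. So $W_l/\rho_l^2$ then has mean one and variance at most $4m_l/n+16m_l^2/n^2$.

Consider the event that $W_l>\rho_l^2/2$ for some $l$ with $m_l\le cn$. For $c<1$ there is no such $l$ when $n=1$. The $m_l$ grow geometrically, so for small $c$ Chebyshev's inequality gives this event probability at most $1/8$ under $p_*$. It gives probability at least $3/4$ under every density of those levels. Lemma 1 yields the upper bound. ∎
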